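# Telling Misfit from Outliers in Covariance Structure Analysis: Sample Size Exponents for Normal Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a covariance structure is rejected, either the model is wrong or some of the cases are bad. We determine, up to logarithmic factors, how many observations are needed to exclude the second explanation as the number $p$ of variables grows. The models are factor models with a bounded number of factors and free unique variances. A test must keep its level when a normal population satisfying the model is mixed with a fixed proportion $\varepsilon$ of arbitrary contamination. It must have power against uncontaminated normal populations whose maximum likelihood discrepancy from the model is at least $\delta$. If $\delta$ is a sufficiently large constant, the required sample size is $p^{4/3}$. If the misfit is diffuse, that is, small in operator norm, there are explicit thresholds $\infty=\delta_0>\delta_1>\delta_2>\cdots\to0$ such that the required size is $p^{4r/(2r+1)}$ for $\delta_r<\delta<\delta_{r-1}$. The exponent therefore jumps through $4/3,\ 8/5,\ 12/7,\ldots$ as the misfit decreases. The tests compare moments of the influence of individual cases on the model residual. These moments can be estimated from samples too small to estimate the residual itself.

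KEY WORDS: Outliers; Factor analysis; Goodness of fit; Level robustness; Case influence; Moment problem; Minimax testing.

## 1 Introduction

A central task of covariance structure analysis is to decide whether a hypothesized structure is adequate. Outliers can make the usual statistics reject a correct model. Yuan and Bentler (1995) addressed this by fitting the structure with M- and S-estimators. They obtained chi-square tests for a fixed number of variables, on the assumption that the population value of the robust estimator satisfies the structure. A fixed proportion of bad cases generally moves that value off the structure. A significant robust statistic thus leaves open whether the outliers are responsible.

Settling this requires a test that keeps its level over a whole contamination neighborhood of the model (Huber 1965; He, Simpson and Portnoy 1990). As is usual in robust statistics, we measure the price of the protection on clean normal data. We ask how large a sample must be for such a test to detect a wrong model.

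Two benchmarks are known for the hypothesis $\Sigma=I$ against alternatives at a constant Frobenius distance. Without contamination, order $p$ observations are necessary and sufficient (Cai and Ma 2013). When the alternative may be contaminated too, order $p^2$ are needed, as many as for estimating $\Sigma$ (Diakonikolas and Kane 2021). We show that protecting the level alone has an intermediate price. It is $p^{4/3}$ for large constant misfit, and it runs through infinitely many exponents between $4/3$ and $2$ for smaller diffuse misfit.

Other closely related work concerns means. Luo and Gao (2024) showed that a clean univariate normal can be distinguished from a contaminated one at shifts much smaller than $\varepsilon$. Canonne, Hopkins, Li, Liu and Narayanan (2023) treated high-dimensional mean testing with contamination under both hypotheses. One of their regimes involves the $2/3$ power of the dimension, and they examine the spread of the inner products between the cases and their sum. Our quadratic comparison is related to that idea. We also borrow the unbiased estimation of functionals of a direction that cannot be learned (Kong and Valiant 2018), moment matching along a hidden direction (Diakonikolas, Kane and Stewart 2017), and the second moment method (Ingster and Suslina 2003). To our knowledge, the exponents for this problem and the thresholds separating them are new.

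The notation is as follows. For matrices, $\langle A,B\rangle=\mathrm{tr}(A^TB)$, $\|A\|_F$ is the Frobenius norm and $\|A\|$ the operator norm. $Z$ is a standard normal variable with density $\phi$, and $G_0=N(0,I_p)$. Limits are taken as $p\to\infty$. Positive constants $c,C$ do not depend on $p$.

Section 2 gives the hypotheses and thresholds, and Section 3 the main theorems. The test is constructed in Section 4, and Section 5 contains an example. Proofs are in the appendix.

## 2 Hypotheses and thresholds

### 2.1 The testing problem

**Assumptions 2:**

2.1. The proportion $\varepsilon\in(0,1)$ and the integer $k\ge0$ are fixed.

2.2. For each $p$, the model $\mathcal M$ is either a single positive definite matrix or
$$\mathcal M=\{\Gamma+\Psi:\ \Gamma\in\mathcal C,\ \Psi\text{ diagonal and positive definite}\},$$
where $\mathcal C$ is any nonempty set of positive semidefinite matrices of rank at most $k$.

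These are in force throughout. Taking $\Gamma=\Lambda\Phi\Lambda^T$ gives exploratory and confirmatory factor models, with arbitrary restrictions on $\Lambda$ and $\Phi$. The mean is unstructured. Put
$$F(\Sigma,\Sigma_0)=\mathrm{tr}(\Sigma\Sigma_0^{-1})-\log\det(\Sigma\Sigma_0^{-1})-p,\qquad d(\Sigma,\Sigma_0)=\|\log(\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2})\|.$$
The first is the maximum likelihood discrepancy, and the second is a metric. Write $F(\Sigma,\mathcal M)$ and $d(\Sigma,\mathcal M)$ for the infima over $\Sigma_0\in\mathcal M$. From an i.i.d. sample of size $n$ with law $P$ we test
$$H_0:\quad P=(1-\varepsilon)N(\mu,\Sigma_0)+\varepsilon Q,\qquad \Sigma_0\in\mathcal M,\quad \mu\text{ and }Q\text{ arbitrary},$$
against
$$H_1(\delta,\eta):\quad P=N(\mu,\Sigma),\qquad F(\Sigma,\mathcal M)\ge\delta,\quad d(\Sigma,\mathcal M)\le\eta .$$
For $\eta=\infty$ the form of the misfit is unrestricted. For small $\eta$ it is diffuse, in the spirit of the minor factors of Tucker, Koopman and Linn (1969) and the adventitious error of Wu and Browne (2015).

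We say that $n=n_p$ *suffices* if some sequence of tests has supremum level tending to 0 and infimum power tending to 1. We say that it is *useless* if, for every sequence of tests, the infimum power is at most the supremum level plus $o(1)$.

### 2.2 A moment problem

For $a\ge0$ and a polynomial $f$, let
$$\ell_a(f)=Ef(Z+a)-(1-\varepsilon)Ef(Z).$$
If a contaminated $N(0,1)$ has the same first $2r$ moments as $N(a,1)$, then $\ell_a(g^2)\ge0$ for every polynomial $g$ of degree at most $r$. Define $\delta_0=\infty$ and
$$\delta_r=\sup\{a^2:\ \ell_a(g^2)>0\text{ for all }g\ne0\text{ of degree at most }r\}.\tag{2.1}$$

**Theorem 2.1.** *If $a^2<\delta_r$, then $\ell_a(g^2)>0$ for every nonzero $g$ of degree at most $r$. If $a^2>\delta_r$, then $\ell_a(g^2)<0$ for some such $g$. The $\delta_r$ are positive and decrease strictly to zero, with*
$$\delta_1=\frac{\varepsilon^2}{1-\varepsilon},\qquad \delta_2=\sqrt{9+2\delta_1}-3 .$$

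## 3 The required sample size

The first theorem places no restriction on the form of the misfit.

**Theorem 3.1.** *Under assumptions 2.1 and 2.2, there is a constant $\delta^*=\delta^*(\varepsilon,k)$ with the following property. For every fixed $\delta\ge\delta^*$, in testing $H_0$ against $H_1(\delta,\infty)$,*
$$n\ge p^{4/3}\log^{10}p\ \text{ suffices},\qquad n=o(p^{4/3})\ \text{ is useless}.$$

Small misfit of low rank need not be detectable at all. If $\Sigma_0\preceq\Sigma$ and $\det\Sigma_0\ge(1-\varepsilon)^2\det\Sigma$, a comparison of densities shows that $N(0,\Sigma)$ is itself a contamination of $N(0,\Sigma_0)$. Diffuse misfit is different, as the next theorem shows.

**Theorem 3.2.** *Under assumptions 2.1 and 2.2, fix $r\ge1$ and $\delta\in(\delta_r,\delta_{r-1})$. There is $\eta_0=\eta_0(\varepsilon,k,\delta)>0$ such that, for every fixed $\eta\in(0,\eta_0]$, in testing $H_0$ against $H_1(\delta,\eta)$,*
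$$n\ge p^{4r/(2r+1)}\log^{10}p\ \text{ suffices},\qquad n=o\big(p^{4r/(2r+1)}\big)\ \text{ is useless}.$$
*The second assertion holds for all fixed $0<\delta<\delta_{r-1}$ and $0<\eta\le\infty$.*

The lower bounds apply to every test, whatever robust estimator or weight function it uses. The upper bounds allow $\varepsilon>1/2$.

## 4 Test

Let $m=2r$, with $m=2$ for Theorem 3.1. Put
$$\lambda=\log^2p,\qquad N=\lceil p^{2m/(m+1)}\lambda^4\rceil,\qquad b=p\lambda^2/\sqrt N .$$
Then $b\sim p^{1/(m+1)}$ and
$$b^{2m}/N\le\lambda^{-4}.\tag{4.1}$$
The test uses $O(\log p)$ disjoint batches of $N$ observations. The constants $c_0,C_1,C_2$ below are chosen in the appendix.

### 4.1 Preliminary fit

A *slab* is a set $\{x:v^Tx\in J\}$, where $J$ is a possibly unbounded interval. Compute the mean $\bar X$ and covariance $S$ of the first batch.

Accept $H_0$ if $S$ is singular, or if the empirical probability of some slab differs from its $N(\bar X,S)$ probability by more than $(1-\varepsilon)/8$. Otherwise, reject if $d(S,\mathcal M)>c_0$. If neither occurs, choose $\Sigma_1$ from a countable dense subset of $\mathcal M$ with $d(S,\Sigma_1)\le d(S,\mathcal M)+1/p$.

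Transform all remaining observations by $x\mapsto\Sigma_1^{-1/2}(x-\bar X)$, and transform $P$ and $\mathcal M$ accordingly. Lemma A.1 supplies a linear space $\mathcal L$ of symmetric matrices, representing changes in the unique variances. Let $\Pi$ be the orthogonal projection onto $\mathcal L$ and $\Pi^\perp$ its complement. The residual of a case and its truncated version are
$$R(x)=\Pi^\perp(xx^T-I),\qquad \bar R(x)=\Pi^\perp\big(xx^T1\{|x|^2\le2C_1p\}-I\big).$$
For a scale $s>0$, put
$$A_P=E_P\bar R(X),\qquad y_P(x)=\langle R(x),A_P\rangle/s .$$
Apart from truncation, centering and scaling, $y_P(x)$ is the influence of case $x$ on the misfit $\|A_P\|_F^2$. Case influence in covariance structures was studied by Tanaka, Watadani and Moon (1991).

### 4.2 Comparing moments of the influence

Let $h(y)=\sum_{j=0}^mh_jy^j$ be a nonnegative polynomial. Under $H_0$, the good cases alone force a lower bound on $E_Ph(y_P)$. A *comparison* $(h,s,\beta,\gamma)$, with $0<\beta<1$ and $\gamma>0$, looks for evidence that
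$$E_Ph(y_P)\le\beta E_{G_0}h(y_P)-\gamma.\tag{4.2}$$

Let $\kappa(x,x')$ be $\langle R(x),\bar R(x')\rangle$ clipped to $[-p\lambda,p\lambda]$ and then divided by $s$. One *run* uses fresh batches numbered $0,\ldots,m+1$. For $l\le m$, let $\hat y_l(x)$ be the average of $\kappa(x,X_i)$ over batch $l$. Define
$$w(x)=1\{|\hat y_0(x)|\le2b\},\qquad \hat h(x)=w(x)\sum_{j=0}^mh_j\prod_{l=1}^j\hat y_l(x),$$
$$T=\frac1N\sum_{i\in\text{batch }m+1}\hat h(X_i)-\beta E_{G_0}\hat h .$$
Let $\hat A$ be the average of $\bar R$ over batch 0. The run *votes to reject* if $\|\hat A\|_F\le sb/\lambda$ and $T<-\gamma/2$. The comparison rejects if all of $\lceil2\cdot3^m\log p\rceil$ independent runs vote to reject.

### 4.3 The complete procedure

After the preliminary fit, we reject $H_0$ if any of the following comparisons rejects. Different comparisons may share batches.

The *coarse comparisons* use $h(y)=(y-1)^2$ and $O(\log p)$ values of $s$. They are all that Theorem 3.1 needs.

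The *fine comparisons* are a fixed finite family of degree $m$. They are made only if a separate batch passes two checks. Let $\hat S$ be the average of $XX^T1\{|X|^2\le2C_1p\}$ over that batch. The checks are:

(C1) $\|\hat S-I\|\le3\eta_0$.

(C2) For every $L\in\mathcal L$ with $\|L\|_F=1$, at most a fraction $(1-\varepsilon)/8$ of the batch satisfies $|\langle L,XX^T-\hat S\rangle|>C_2$.

## 5 An Example

Yuan and Bentler (1995) fitted a model with two correlated factors, each measured by its own group of variables. Let the groups grow, and suppose that up to a quarter of the cases may be bad. Then $k=2$, $\varepsilon=1/4$, $\delta_1\approx.0833$ and $\delta_2\approx.0277$. For diffuse misfit, Theorem 3.2 gives the following sample sizes, up to logarithmic factors.

| Discrepancy | Degree of $h$ | Sample size |
|---|---|---|
| $\delta>\delta_1$ | 2 | $p^{4/3}$ |
| $\delta_2<\delta<\delta_1$ | 4 | $p^{8/5}$ |
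| $\delta_3<\delta<\delta_2$ | 6 | $p^{12/7}$ |

The first row has a simple reading. Under diffuse misfit of discrepancy $a^2$, the standardized influences are approximately $N(a,1)$. If outliers produce the same mean $a$ while the good cases have mean 0 and variance 1, the overall variance is at least $(1-\varepsilon)(1+a^2/\varepsilon)$. This exceeds 1 exactly when $a^2>\delta_1$. Below that value, outliers can imitate both the variance and the skewness of the influences, and the fourth moment is needed.

## 6 Discussion

For the models and alternatives above, outliers can be excluded as the cause of misfit with far fewer than $p^2$ observations. For diffuse misfit, the exponent is fixed by the first moment of the case influences that the outliers cannot imitate.

The results have several limits. The good cases are assumed normal, and power is guaranteed only for uncontaminated normal populations. Some restriction on the alternative is unavoidable below $p^2$, by the bound of Diakonikolas and Kane (2021). We have not determined the best $\delta^*$, the exact logarithmic factor, or the exponent at $\delta=\delta_r$. The test is built to establish the exponents. Its constants are large, and we make no claim that its preliminary fit and checks can be computed efficiently.

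## 7 Appendix

A quantity is *negligible* if it is $O(p^{-j})$ for every $j$. All bounds are uniform over the hypotheses. We use the following standard facts (Vershynin 2018; Janson 1997; Pisier 1986).

(F1) For $N$ i.i.d. observations in $\mathbb R^j$, the expected supremum over slabs of the error in empirical probability is at most $C\sqrt{j/N}$.

(F2) If $f$ is a polynomial of degree at most two in normal variables, then $\|f\|_j\le C_j\|f\|_2$ and $\Pr(|f|>t\|f\|_2)\le Ce^{-ct}$.

(F3) Let $\hat S$ average $N$ i.i.d. positive semidefinite $p\times p$ matrices of norm $O(p)$, with $N/(p\log p)\to\infty$. By the matrix Bernstein inequality, $\|\hat S-E\hat S\|=o_P(1)(1+\|E\hat S\|)$.

(F4) For a smooth function $f$ of a standard normal vector, $Ee^{f-Ef}\le E\exp(\pi^2|\nabla f|^2/8)$.

**Proof of Theorem 2.1:** Suppose that $\ell_a(g^2)\ge0$ whenever $\deg g\le r$, and let $0\le t<1$. For $g\ne0$ of degree at most $r$,
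$$\ell_{ta}(g^2)=\ell_a(f),\qquad f(y)=E\,g\big(ty+\sqrt{1-t^2}Z\big)^2 .$$
Expansion in Hermite polynomials of $Z$ writes $f$ as a sum of squares of polynomials of degree at most $r$, one of which is a nonzero constant. Since $\ell_a(1)=\varepsilon$, we get $\ell_{ta}(g^2)>0$. This proves the first two assertions. Continuity at $a=0$ gives $\delta_r>0$.

The determinants of $(\ell_a(y^{i+j}))_{0\le i,j\le r}$ for $r=1,2$ are
$$\varepsilon^2-(1-\varepsilon)a^2,\qquad \varepsilon\{2\varepsilon^2-(1-\varepsilon)(a^4+6a^2)\},$$
which give $\delta_1$ and $\delta_2$. For $a>0$, the density of $\ell_a$ is negative on a half-line. Polynomials are dense in $L^2$ of its absolute value, so $\ell_a(g^2)<0$ for some $g$. Hence $\delta_r\to0$.

Finally, suppose $\delta_{r+1}=\delta_r=a^2$. By continuity, $g\mapsto\ell_a(g^2)$ is nonnegative in degree $r+1$ and vanishes at some nonzero $g$ of degree at most $r$. Take such a $g$ of least degree. It is not constant, and by Cauchy–Schwarz $\ell_a(gf)=0$ whenever $\deg f\le r+1$. Normal integration by parts shows that $\ell_a$ vanishes on the range of $(y-\partial_y)(y-a-\partial_y)$. Applying this operator to $g^2$ gives
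$$\ell_a(y^2g^2)+2\ell_a(g'^2)=0 .$$
Thus $\ell_a(g'^2)=0$, a contradiction. ∎

The first lemma describes the model near one of its points.

**Lemma A.1.** *Standardize so that a given $\Sigma_1\in\mathcal M$ becomes $I$. There is a space $\mathcal L$ of dimension at most $p$ with the following properties, where $K\ge1$ and $C$ depends only on $K$ and $k$.*

*(i) $\|\Pi D\|\le2\|D\|$ for every symmetric $D$.*

*(ii) If $\Sigma_0\in\mathcal M$ and $\Sigma_0\preceq KI$, then $\Sigma_0-I=L+W$, with $L\in\mathcal L$, $\mathrm{rank}\,W\le7k$ and $\|W\|\le2K$.*

*(iii) If $\|D\|\le1/4$, then $F(I+D,\mathcal M)\le(1+C\|D\|)\|\Pi^\perp D\|_F^2/2$.*

*(iv) If $K^{-1}I\preceq I+D\preceq KI$, then $F(I+D,\mathcal M)\le C(1+\|\Pi^\perp D\|_F^2)$.*

**Proof:** For a single matrix take $\mathcal L=\{0\}$. Otherwise write $\Sigma_1=\Gamma+\Psi$ in the original coordinates, and let $a_j$ be the $j$th column of $\Sigma_1^{-1/2}\Psi^{1/2}$. Then
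$$\sum_ja_ja_j^T=I-\tilde\Gamma,\qquad 0\preceq\tilde\Gamma\preceq I,\qquad\mathrm{rank}\,\tilde\Gamma\le k .$$
Taking traces shows that $J=\{j:|a_j|^2\ge3/4\}$ omits at most $4k$ indices. Let $\mathcal L$ be spanned by $a_ja_j^T$, $j\in J$.

Write $\Pi D=\sum_{j\in J}t_ja_ja_j^T$. The normal equations are $\sum_lt_l(a_j^Ta_l)^2=a_j^TDa_j$, and $\sum_{l\ne j}(a_j^Ta_l)^2\le|a_j|^2-|a_j|^4$. At an index maximizing $|t_j|$ they give $(2|a_j|^2-1)|t_j|\le\|D\|$. So $\max|t_j|\le2\|D\|$, proving (i). If $\|D\|\le1/4$, then $I+\Pi D\in\mathcal M$, and Taylor expansion of $F$ gives (iii).

For (ii), write $\Sigma_0=\tilde\Gamma_0+\sum_js_ja_ja_j^T$. Since $\sum_j(s_j-K)a_ja_j^T\preceq K\tilde\Gamma$ and the $a_j$ form a basis, at most $k$ of the $s_j$ exceed $K$. Take $L=\sum(s_j-1)a_ja_j^T$, summed over $j\in J$ with $s_j\le K$.

For (iv), let $J_1=\{j\in J:1+t_j<1/(2K)\}$. Consider the vectors $x$ with $\tilde\Gamma x=0$ and $a_j^Tx=0$ for all $j\notin J_1$. They form a space of dimension at least $|J_1|-k$, on which $x^T(\Pi^\perp D)x\ge|x|^2/(2K)$. Hence
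$$|J_1|\le k+4K^2\|\Pi^\perp D\|_F^2 .$$
Replacing $t_j$ by zero on $J_1$ changes $I+\Pi D$ by at most $C|J_1|^{1/2}$ in Frobenius norm. The result belongs to $\mathcal M$ and has eigenvalues in $[1/(2K),1+2K]$. This gives (iv). ∎

Call $G=N(\nu,\Sigma)$ *regular* if $|\nu|\le C_1$ and $C_1^{-1}I\preceq\Sigma\preceq C_1I$. Under such a law the truncation in $\bar R$ has negligible effect, and for symmetric $A$,
$$c\|A\|_F^2\le\mathrm{var}_G(X^TAX)\le C\|A\|_F^2.\tag{A.1}$$

**Lemma A.2.** *Fix $h,\beta,\gamma$, and let $s$ be bounded away from zero.*

*(a) Let $P=(1-\varepsilon)G+\varepsilon Q$, with $G$ regular and $\|E_GR\|_F\le C$. If*
$$(1-\varepsilon)E_Gh(y_P)\ge\beta E_{G_0}h(y_P),\tag{A.2}$$
*the comparison rejects with probability at most $1/p$ for large $p$.*

*(b) If $P$ is a regular normal law, $\|A_P\|_F^2\le Cs$, and (4.2) holds, the comparison rejects with probability tending to one.*

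**Proof:** We begin with bounds that hold for every $P$. Since $\|\bar R\|_F\le Cp$, Chebyshev's inequality gives
$$\Pr\{\|\hat A-A_P\|_F>sb/(2\lambda)\}=O(\lambda^{-2}).\tag{A.3}$$
Put $\bar y(x)=E_P\kappa(x,X')$. By Hoeffding's inequality, $\Pr\{|\hat y_l(x)-\bar y(x)|>b\}$ is negligible, uniformly in $x$. Outside these events, $w(x)=1$ implies $|\bar y(x)|\le3b$ and $|\hat y_l(x)|\le4b$. All these quantities are always $O(p\lambda)$.

Let $\pi=P-\beta G_0$, and let $T_l$ be the conditional expectation of $T$ given batches $0,\ldots,l$. Then
$$T_0=\int w\,h(\bar y)\,d\pi,\qquad E(T-T_m)^2\le Cb^{2m}/N=O(\lambda^{-4}).\tag{A.4}$$
For $1\le l\le m$, the increment $T_l-T_{l-1}$ is the centered average over batch $l$ of
$$f_l(x')=\int\kappa(x,x')W_l(x)\,d\pi(x),\qquad W_l=w\prod_{i=1}^{l-1}\hat y_i\ \sum_{j\ge l}h_j\bar y^{\,j-l}.$$
The function $f_l$ depends only on earlier batches, and
$$E\int W_l^2\,d|\pi|\le Cb^{2m-2}.\tag{A.5}$$

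(a) If $\|A_P\|_F>2sb/\lambda$, a run votes to reject with probability $o(1)$, by (A.3). Assume the contrary.

For $X\sim G$ or $G_0$ and any $x'$, the variable $\langle R(X),\bar R(x')\rangle$ has $L^2$ norm $O(p)$. By (F2), $\bar y-y_P$ is negligible in every fixed moment under these laws. Also $y_P$ has $L^2(G)$ norm $O(b/\lambda)$, so $w(X)=0$ has negligible probability for $X\sim G$. As $h\ge0$, the contribution of $Q$ to $T_0$ is nonnegative. Thus (A.2) gives $T_0\ge-o_P(1)$.

The variance of $T$ may be large, because $Q$ is arbitrary. Each single observation nevertheless has a small effect. By (A.5) and (4.1),
$$\sup|f_l|/N=O_P(p\lambda b^{m-1}/N)=O_P(\lambda^{-3}).$$
A sum of i.i.d. centered variables bounded by $\theta$ is at least $-10\theta$ with probability at least $1/3$. This follows from Chebyshev's inequality if its standard deviation is at most $5\theta$, and from the Berry–Esseen theorem otherwise.

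Apply this conditionally to the $m$ increments in turn, and use (A.4). We find $T\ge-\gamma/2$ with probability at least $3^{-m}-o(1)$. So a run votes to reject with probability at most $1-3^{-m}/2$, and independence of the runs proves (a).

(b) Here $\|A_P\|_F^2=O(p)$. For independent $X,X'\sim P$, the conditional mean $\langle E_PR,\bar R(X')\rangle$ is $O(p)$ outside an event of negligible probability, by (F2) and (A.1). The conditional standard deviation of $\langle R(X),\bar R(X')\rangle$ is also $O(p)$. Clipping therefore has negligible effect, as it does for $X\sim G_0$.

Moreover $y_P$ has bounded $L^2$ norm under $P$ and $G_0$. Hence $T_0\le-\gamma$, up to an error negligible in mean.

Without clipping, $f_l(x')=\langle\bar R(x'),V_l\rangle/s$, where $V_l=\int R\,W_l\,d\pi$. Testing $V_l$ against matrices of unit Frobenius norm and using (A.1) gives
$$\|V_l\|_F^2\le C(1+\|A_P\|_F^2)\int W_l^2\,d|\pi| .$$
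By (A.1) and (A.5), $E(T_l-T_{l-1})^2\le Cb^{2m-2}/N$. Together with (A.3) and (A.4), this shows that a run fails to vote with probability $O(\lambda^{-2})$. There are only $O(\log p)$ runs. ∎

**Proof of sufficiency in Theorem 3.1:** Consider the preliminary fit under $H_0$, with normal component $G$. By (F1), with probability tending to one, passing the slab check implies the following. Every slab or slab complement of $G$-probability $1/2$ has $N(\bar X,S)$-probability at least $(1-\varepsilon)/4$.

Apply this in each direction to the two half-lines at the mean of $G$, to its interquartile interval, and to the complement of that interval. It follows that $|S^{-1/2}(\mu-\bar X)|\le c_0$ and $d(S,\Sigma_0)\le c_0$, for some $c_0=c_0(\varepsilon)$. So the preliminary step does not reject, and the transformed $G=N(\nu,\Sigma_0)$ is regular for a suitable $C_1=C_1(\varepsilon)$. Lemma A.1(ii) gives $\|E_GR\|_F\le C$.

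Under the alternative, $d(S,\Sigma)\to0$ and $|\Sigma^{-1/2}(\bar X-\mu)|\to0$ in probability, since $N/p\to\infty$. The slab check is passed with probability tending to one. Either we reject at once, or the transformed law $P=N(\nu,I+D)$ is regular, with
$$|\nu|=o_P(1),\qquad\|A_P-\Pi^\perp D\|_F=o_P(1).\tag{A.6}$$
From now on we condition on the first batch.

Take $h(y)=(y-1)^2$ and put $t=\|A_P\|_F/s$. Then $E_{G_0}h(y_P)=1+2t^2$. Under $H_0$, (A.1) gives
$$E_Gh(y_P)\ge(1-Ct)_+^2+ct^2\ge c'(1+2t^2).$$
So (A.2) holds for every $s$, with a fixed small $\beta$. Set $\gamma=\beta/2$. Let $s$ range over a geometric grid in $[1,Cp]$, fine enough that each $z$ in this interval has $(z/s-1)^2\le\beta/4$ for some grid point. By Lemma A.2(a), the level tends to zero.

Under the alternative, if $\|A_P\|_F\ge1$, a suitable grid point gives
$$E_Ph(y_P)\le\beta/4+C/\|A_P\|_F^2+o(1).$$
By Lemma A.2(b), we reject with probability tending to one whenever $\|A_P\|_F\ge M_0$, for a constant $M_0=M_0(\varepsilon,k)$. By Lemma A.1(iv) and (A.6), this holds when $\delta\ge\delta^*(\varepsilon,k)$. ∎

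**Proof of sufficiency in Theorem 3.2:** The coarse comparisons handle $\|A_P\|_F\ge M_0$. Fix $a_->0$ with $\delta_r<a_-^2<\delta$, and enlarge $M_0$ so that $M_0\ge a_-$.

For $a\in[a_-,M_0]$, Theorem 2.1 gives a $g$ of degree at most $r$ with $\ell_a(g^2)<0$. Adding a small multiple of $1+y^m$ to $g^2$, we obtain $h\ge c(1+y^m)$, $\beta<1-\varepsilon$ and $\gamma>0$ such that, with $s=2a$,
$$Eh\Big(\frac{2a'Z+2a'^2}{s}\Big)<\beta\,Eh\Big(\frac{2a'Z}{s}\Big)-2\gamma\tag{A.7}$$
for all $a'$ near $a$. Finitely many of these neighborhoods cover $[a_-,M_0]$, and they define the fine comparisons. The constants below do not depend on $\eta_0$, which is chosen last.

*Power.* Under $H_1(\delta,\eta_0)$, the triangle inequality for $d$ gives $\|D\|\le2\eta_0$ with probability tending to one. Check (C1) is passed by (F3). Since $\dim\mathcal L\le p$, (A.1) gives $\|\Pi(\hat S-EXX^T)\|_F=o_P(1)$. So (C2) is passed for a large constant $C_2$, by Chebyshev's inequality and (F1) applied to the vectors $\Pi(XX^T)$.

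Put $a'=\|A_P\|_F/\sqrt2$, which we may assume is at most $M_0$. By Lemma A.1(iii) and (A.6), $a'\ge a_-$ if $\eta_0$ is small. By part (i), $\|A_P\|\le7\eta_0$.

The variable $\langle R(X),A_P\rangle$ has mean $2a'^2+o(1)$ under $P$ and mean zero under $G_0$. Under both laws its variance is $4a'^2+O(\eta_0)$. Its cumulants of order $j\ge3$ are $O(\|A_P\|^{j-2}\|A_P\|_F^2)=O(\eta_0)$. For small $\eta_0$, (A.7) therefore implies (4.2) for one of the comparisons, and Lemma A.2(b) applies.

*Level.* Under $H_0$, with probability tending to one, passing the checks has two consequences. First, $\|A_P\|\le12\eta_0$, by (C1), (F3) and Lemma A.1(i). Second, by (C2) and (F1),
$$G\{|\langle L,XX^T-\hat S\rangle|>C_2\}\le1/4$$
for all $L\in\mathcal L$ with $\|L\|_F=1$. With (A.1), this yields $\|\Pi(\Sigma_0+\nu\nu^T-\hat S)\|_F\le C$. Lemma A.1(ii) bounds $\|\Pi^\perp(\Sigma_0-I)\|_F$. Consequently
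$$\Sigma_0-I=D_1+D_2,\qquad D_1=\Pi(\hat S-I),\quad\|D_1\|\le6\eta_0,\quad\|D_2\|_F\le C .$$

Write $A=A_P$. Since $A\perp\mathcal L$, Lemma A.1(ii) gives $|\langle A,\Sigma_0-I\rangle|\le C\eta_0$. Also
$$\|\Sigma_0^{1/2}A\Sigma_0^{1/2}-A\|_F\le C\|(\Sigma_0-I)A\|_F\le C\eta_0(1+\|A\|_F).$$
Couple $X=\nu+\Sigma_0^{1/2}X_0$ with $X_0\sim G_0$. These bounds show that $\|y_P(X)-y_P(X_0)\|_2\le C\eta_0(1+\|A\|_F)$. By (F2) and Hölder's inequality,
$$|E_Gh(y_P)-E_{G_0}h(y_P)|\le C\eta_0(1+\|A\|_F)^m\le C'\eta_0E_{G_0}h(y_P),$$
where the last step uses $h\ge c(1+y^m)$. As $\beta<1-\varepsilon$, (A.2) holds for small $\eta_0$. Lemma A.2(a) completes the proof. ∎

Two more lemmas are needed for the lower bounds.

**Lemma A.3.** *Let $r\ge2$ and $0<a<\sqrt{\delta_{r-1}}$. There are a compact interval $J\subset(0,\infty)$ with $a$ in its interior, and a function $\omega$ with $0\le\omega(x)\le Ce^{C|x|}$, such that*
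$$\omega(x)\phi(x)\ge(1-\varepsilon)\phi(x+t)\quad(x\in\mathbb R,\ t\in J),\qquad E\,\omega(Z)Z^j=EZ^j\quad(0\le j<2r).$$

**Proof:** A nonnegative polynomial of degree less than $2r$ is a sum of squares of polynomials of degree at most $r-1$. By Theorem 2.1, the functional
$$f\mapsto\int f(x)\Big\{\phi(x)-(1-\varepsilon)\sup_{t\in J}\phi(x+t)\Big\}dx$$
is strictly positive on all such nonzero polynomials when $J=\{a\}$. By compactness, the same holds for a short interval $J$. The functional then lies in the interior of the dual cone of these polynomials.

By separation, this dual cone is the closure of the convex cone of functionals $f\mapsto\int f\chi$, with $\chi$ nonnegative, bounded and compactly supported. In finite dimensions a convex set contains the interior of its closure, so our functional has this form. Take $\omega\phi=(1-\varepsilon)\sup_{t\in J}\phi(\cdot+t)+\chi$. ∎

**Lemma A.4.** *Put $\psi(t)=t^4/(1+t^2)$. Let $\theta$ be a centered normal vector with $o(p^2)$ coordinates, variances $O(1/p)$, and covariance matrix of norm $o(1)$. Then $E\exp\{C\sum_i\psi(\theta_i)\}\to1$ for each fixed $C>0$.*

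**Proof:** Regard $f=C\sum_i\psi(\theta_i)$ as a function of a standard normal vector. For large $p$, $Ee^f$ is finite. Since $\psi'^2\le16\psi$, we also have $\pi^2|\nabla f|^2/8\le f/2$. By (F4), $Ee^f\le e^{Ef}(Ee^f)^{1/2}$. Finally, $Ef\to0$. ∎

**Proof of the lower bounds in Theorems 3.1 and 3.2:** It is enough to prove the last assertion of Theorem 3.2. Fix $a>0$ with $\delta<a^2<\delta_{r-1}$, and standardize so that $I\in\mathcal M$. We may assume $n\ge p$. Put
$$q=\lfloor p/2\rfloor,\qquad\sigma=a/q,\qquad\rho=n/p^2 .$$
Write an observation as $(u,v)$, with $u\sim N(0,I_q)$ and $v\in\mathbb R^q$. If $p$ is odd, append an independent standard normal coordinate.

Draw once a $q\times q$ matrix $B$ with independent $N(0,\sigma^2)$ entries. For each $B$ we construct a null law and a normal law. We shall show that the two resulting mixtures of samples have total variation distance $o(1)$, and that the normal law belongs to $H_1(\delta,\eta)$ with probability tending to one. This proves the assertion.

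*The alternative.* Let $v\mid u\sim N(Bu,\tau I)$, where $\tau=1-a^2/q$ if $r=1$ and $\tau=1$ otherwise. The covariance $I+D$ has off-diagonal blocks $B$ and $B^T$. The diagonal blocks of $D$ have Frobenius norm $o_P(1)$. Therefore
$$\|D\|=o_P(1),\qquad F(I+D,I)=a^2+o_P(1),\qquad\|\Pi D\|_F=o_P(1),$$
the last because $\sigma^2\dim\mathcal L\to0$.

Suppose $\Sigma_0=I+D_0\in\mathcal M$ and $F(I+D,\Sigma_0)\le a^2$. Then $\|D_0\|_F$ and $\|\Sigma_0^{-1}\|$ are bounded. We have the identity
$$F(I+D,\Sigma_0)=F(I+D,I)+F(I,\Sigma_0)-\langle D,D_0\rangle+\langle D,D_0^2\Sigma_0^{-1}\rangle .$$
By Lemma A.1(ii), the last two terms are $O(\|\Pi D\|_F+\|D\|)$, uniformly in $\Sigma_0$. Hence $F(I+D,\mathcal M)\ge a^2-o_P(1)$, as required.

Let $U$ and $V$ be the $n\times q$ matrices with rows $u_i^T$ and $v_i^T$. The law of $U$ is the same in both mixtures. We condition on a value satisfying
$$\|U\|^2\le9n,\qquad\max_i\big||u_i|^2-q\big|\le q^{3/4},$$
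which holds with probability tending to one. Then $K=\sigma^2UU^T$ satisfies $\|K\|\le C\rho$ and $K_{ii}\le C/p$.

*The case $r=1$.* For each case let $\xi_i$ be $0$ with probability $1-\varepsilon$ and $1/\varepsilon$ otherwise. Take
$$v_i\mid u_i,\xi_i\sim N\big(\xi_iBu_i,\ (1-\xi_i^2a^2/q)I\big).$$
This law belongs to $H_0$, and setting every $\xi_i=1$ gives the alternative.

Put $H=K-(a^2/q)I$ and $\Xi=\mathrm{diag}(\xi_i)$. After integration over $B$, the columns of $V$ are independent $N(0,I+\Xi H\Xi)$ given $\xi$. Our conditions on $U$ give
$$\|H\|\le C\rho,\qquad\max_i\sum_jH_{ij}^2\le Cn/p^3,\qquad q\sum_iH_{ii}^2\le Cn/p^{3/2}.$$
Let $\Delta_\xi=(I+H)^{-1/2}(\Xi H\Xi-H)(I+H)^{-1/2}$, and let $\xi'$ be an independent copy of $\xi$. A normal integral gives the chi-square divergence of the null mixture from the alternative mixture:
$$1+\chi^2=E\det(I-\Delta_\xi\Delta_{\xi'})^{-q/2}.$$
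Expanding the logarithm and removing the factors $(I+H)^{-1/2}$ changes the exponent by $O(q\|H\|\|H\|_F^2)=O(n^3/p^4)$. What remains is
$$Y=\frac q2\sum_{i,j}H_{ij}^2(\xi_i\xi_j-1)(\xi_i'\xi_j'-1).$$
Since $E\xi_i=1$, only diagonal terms contribute to $EY$, so $EY=o(1)$. Changing one pair $(\xi_i,\xi_i')$ changes $Y$ by $O(\rho)$. The bounded differences inequality gives $Ee^Y\le\exp\{o(1)+Cn\rho^2\}$. Thus $\chi^2\to0$ when $n=o(p^{4/3})$.

*The case $r\ge2$.* Let $m=2r$, and take $J$ and $\omega$ from Lemma A.3. Write $\phi_q$ for the $N(0,I_q)$ density. Under the null law, give $v$ the conditional density
$$\phi_q(v-Bu)\,\omega\big(e^T(v-Bu)\big),\qquad e=Bu/|Bu|,$$
when $|Bu|\in J$, and $\phi_q(v)$ otherwise. This density is at least $(1-\varepsilon)\phi_q(v)$, so the law belongs to $H_0$.

Let $\mathcal B$ be the set of $B$ with $\|B\|\le3\sigma\sqrt q$ and $|Bu_i|\in J$ for all $i$. Its probability tends to one. Let $f_B$ be the density of $V$ under the alternative given $B$, and put
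$$\Omega_B=\prod_i\omega\big(e_i^T(v_i-Bu_i)\big),\qquad\bar f=E_Bf_B,\qquad\tilde f=E_B[1_{\mathcal B}f_B\Omega_B].$$
The null mixture dominates $\tilde f$, whose mass tends to one. It therefore suffices to show that
$$\int\tilde f^2/\bar f=E\big[1_{\mathcal B}(B)1_{\mathcal B}(B')\,\Omega_B\Omega_{B'}\big]\le1+o(1).\tag{A.8}$$
Here $(B,V)$ follows the alternative, and $B'$ is a conditionally independent draw from the posterior given $V$. The triple is jointly normal.

Put $A_j=\sigma^2U^TU(I+j\sigma^2U^TU)^{-1}$ for $j=1,2$, so that $\|A_j\|\le C\rho$. Put $M=K(I+2K)^{-1}$. Completing squares gives two facts.

- We have $B'=BA_1+B''$, where $B''$ is independent of $B$ and has independent centered normal rows with covariance at most $\sigma^2I$.
- Given $(B,B')$, the columns of $V$ are independent with covariance $I-M$, and $v_i$ has mean $(B+B')(I-A_2)u_i$.

Let $e_i'=B'u_i/|B'u_i|$, $c_i=e_i^Te_i'$ and $\theta_i=e_i^TB''u_i$. Let $t_i$ and $t_i'$ be the conditional means of the arguments of $\omega$ in $\Omega_B$ and $\Omega_{B'}$. For $B,B'\in\mathcal B$, these means are bounded and
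$$|c_i|+|t_i|+|t_i'|\le C(\rho+|\theta_i|).\tag{A.9}$$

We next remove the dependence among the cases. The density of $N(0,I-M)$ relative to $N(0,I)$ at $z$ equals
$$E\exp(\mathrm i\zeta^Tz+|\zeta|^2/2),\qquad\zeta\sim N(0,M).$$
Apply this to each column of $V$, with independent copies of $\zeta$ forming the columns of an $n\times q$ matrix. Let $\zeta_i$ be the projection of its $i$th row onto the span of $e_i,e_i'$. The orthogonal components contribute a factor of one. Since $\|M\|<1$, Fubini's theorem gives
$$E[\Omega_B\Omega_{B'}\mid B,B']=E_\zeta\prod_iY_i,$$
where, for $z\sim N(0,I_q)$,
$$Y_i=E_z\big[\omega(e_i^Tz+t_i)\,\omega(e_i'^Tz+t_i')\exp(\mathrm i\zeta_i^Tz+|\zeta_i|^2/2)\big].$$
For $B,B'\in\mathcal B$ we always have $|Y_i|\le Ce^{|\zeta_i|^2/2}$.

For a sharper bound, let $\Phi(t,t',c)=E\,\omega(Z+t)\omega(Z'+t')$, where $Z,Z'$ are standard normal with correlation $c$. Moving the parameters into the bivariate density shows that $\Phi$ extends analytically to a complex neighborhood of the origin. There,
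$$Y_i=\Phi\big(t_i+\mathrm i\zeta_i^Te_i,\ t_i'+\mathrm i\zeta_i^Te_i',\ c_i\big).$$
Since $\partial_c\Phi=\partial_t\partial_{t'}\Phi$, the derivatives at the origin are
$$\partial_t^j\partial_{t'}^{j'}\partial_c^l\Phi(0)=E[\omega(Z)He_{j+l}(Z)]\;E[\omega(Z)He_{j'+l}(Z)],$$
where $He_j$ is the $j$th Hermite polynomial. By Lemma A.3, $\Phi(0)=1$ and all derivatives of orders $1,\ldots,m-1$ vanish.

By (A.9), it follows that $|Y_i|\le1+Cx_i^m$ whenever $x_i=\rho+|\theta_i|+|\zeta_i|$ is below a small constant. Combine this with the crude bound, and use $m\ge4$. In all cases,
$$\log|Y_i|\le C\{\rho^m+\psi(\theta_i)+\psi(\zeta_{i1})+\psi(\zeta_{i2})\},$$
where $\zeta_{i1},\zeta_{i2}$ are orthonormal coordinates of $\zeta_i$.

Given $(B,B')$, these $2n$ coordinates have variances at most $\max_iM_{ii}\le C/p$, and covariance norm at most $\|M\|\le C\rho$. Given $B$, the vector $\theta$ is centered normal with variances at most $C/p$, and
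$$\mathrm{var}\Big(\sum_i\alpha_i\theta_i\Big)\le\sigma^2\Big\|\sum_i\alpha_ie_iu_i^T\Big\|_F^2\le C\rho|\alpha|^2 .$$
Apply Lemma A.4 first to $\zeta$. Then drop the indicator of $B'\in\mathcal B$ and apply it to $\theta$. The expectation in (A.8) is at most
$$(1+o(1))\exp(Cn\rho^m)=(1+o(1))\exp(Cn^{m+1}/p^{2m}).$$
This tends to one when $n=o(p^{4r/(2r+1)})$. ∎
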